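# THE LEAST DIMENSION OF AN APPROACHABLE SET IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell's analog of the minimax theorem [3] determines the convex sets to which a player of a repeated game with vector payoffs can drive the center of gravity of the payoffs. For real payoffs Blackwell treated all sets, and his solution also shows how small such a set can be: either Player I can force convergence to a point, or every closed set he can approach contains a certain nondegenerate interval. We ask the corresponding question for payoffs in the plane. If no target is prescribed, how small is the smallest set to which I can confine the center of gravity? Convex targets suggest three answers: a point, a segment, or a region. We shall see that in some finite games the answer is a fractal, and that the dimension of the Sierpiński gasket is a sharp threshold for all finite games in the plane.

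Let \(M=\|m(i,j)\|\) be a finite matrix of probability distributions, with means \(\bar m(i,j)\), on a compact convex plane set \(X\) of diameter \(D\). At stage \(n\), I chooses a row and II a column, each by a lottery depending on the earlier payoffs, and a payoff \(x_n\) is drawn from the corresponding distribution. Put \(\bar x_n=(x_1+\cdots+x_n)/n\). A set \(S\) is *approachable* if I has a strategy under which the distance from \(\bar x_n\) to \(S\) tends to zero almost surely, uniformly in the strategy of II. For a mixed strategy \(q\) of II, let \(T(q)\) be the convex hull of the points \(\sum_j q_j\bar m(i,j)\). The game with matrix \(\|(u,\bar m(i,j))\|\) has value

\[
v(u)=\min_q\ \max_{t\in T(q)}(u,t),
\]

a positively homogeneous Lipschitz function of \(u\). Dimension will mean Hausdorff dimension, and we write

\[
d(M)=\inf\{\dim S: S\text{ closed and approachable}\},\qquad \sigma=\frac{\log3}{\log2}=1.5849\ldots
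\]

Our main result is the following.

*For every finite matrix with payoffs in the plane, either I can approach a compact set of dimension at most \(\sigma\), or II can force the set of limit points of \(\bar x_n\) to contain a disc with probability 1. The statement is false for every constant smaller than \(\sigma\).*

Thus a player who can approach any nowhere dense set can approach one of dimension at most \(\sigma\). A strategy for II which serves against all targets at once is given in §2. In §3 we show that \(d(M)=0\) only if a point is approachable, that otherwise \(d(M)\ge1\), and that \(d(M)\le1\) only if a line is approachable. The alternative is proved in §4, with a criterion for which case occurs. Consequently

\[
d(M)\in\{0\}\cup[1,\sigma]\cup\{2\}.
\]

In §§5 and 6 we construct matrices with \(\sigma-\epsilon\le d(M)\le\sigma\). In these games I can approach a compact set of area zero, although every approachable finite union of closed convex sets has positive area.

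Hou [8] and Spinat [10] characterized the approachable closed sets as those with a subset satisfying Blackwell's sufficient condition. As Soulaimani, Quincampoix and Sorin [1] expressed that condition by normals and viability, Telgarsky [11] gave a strategy for II against a given unapproachable set, and Vieille [12] proved Blackwell's conjecture on weak approachability. These papers concern a prescribed target, and we know of no earlier study of \(d(M)\). Our §2 is largely a reworking of the ideas of [1, 8, 10, 11].

The constant \(\sigma\) enters as in the theorem of Eggleston [6], that a packing of an equilateral triangle by oppositely oriented ones leaves a residual set of dimension at least \(\sigma\). We need a local form of this theorem which survives small changes of the angles, and we prove it in full. We also borrow the doubling of variables from [5], and the use of limits of magnified sets from [7].

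**2. Stable sets.** A unit vector \(u\) is a *normal* to a closed set \(S\) at \(y\in S\) if for some \(\rho>0\) the open disc with center \(y-\rho u\) and radius \(\rho\) misses \(S\). Normals thus point into \(S\). If a smooth function has a local minimum on \(S\) at \(y\), with nonzero gradient, then the direction of the gradient is a normal at \(y\). Put

\[
U(x)=\{u:\ |u|=1,\ (u,x)\le v(u)\}.
\]

This correspondence has a closed graph. A nonempty closed set is a *B-set* if every normal at each of its points \(y\) belongs to \(U(y)\). Theorem 1 of [3] says that every B-set is approachable.

Call a nonempty compact set \(K\subset X\) *stable* if it meets \((1-\lambda)y+\lambda T(q)\) for all \(y\in K\), all \(q\), and all \(\lambda\in[0,1]\).

**Theorem 1.** *Every stable set is a B-set. Player II has a strategy such that, against every strategy of I, the set of limit points of \(\bar x_n\) contains a stable set with probability 1. Hence a closed set is approachable if and only if it contains a stable set.*

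**Proof.** Let \(u\) be a normal to a stable set at \(y\), and suppose \((u,y)>v(u)\). Choose \(q\) with \((u,t)\le v(u)\) on \(T(q)\). For small \(\lambda>0\), the set \((1-\lambda)y+\lambda T(q)\) lies in the disc defining the normal, contrary to stability.

A *task* is a triple \((V,q,\lambda)\), where \(V\) belongs to a countable base of open discs, \(q\) belongs to a countable dense set of mixed strategies, and \(\lambda\in(0,1)\) is rational. Number the tasks. The *score* of a task is its number plus the number of times it has been performed. At a decision date \(n\), the first being \(n=1\), II selects the first task of least score among those with \(\bar x_n\in V\). She plays its \(q\) until \(n'=\lceil n/(1-\lambda)\rceil\), which is the next decision date. Only finitely many selections have score below a given bound. So a task which is available infinitely often is performed infinitely often.

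During a task the conditional means of the payoffs lie in \(T(q)\). By the strong law for bounded martingale differences, almost surely, for every task performed infinitely often, the distance from \(\bar x_{n'}\) to \((1-\lambda)\bar x_n+\lambda T(q)\) tends to zero along its performances. Let \(K\) be the set of limit points of \(\bar x_n\) along the decision dates. If \(y\in K\cap V\), then \((V,q,\lambda)\) is performed infinitely often, so \(K\) meets \((1-\lambda)\overline V+\lambda T(q)\). Shrinking \(V\) to \(y\), and taking limits in \(q\) and \(\lambda\), we find that \(K\) is stable.

Finally, if I approaches a closed set, that set almost surely contains all the limit points. This gives the last assertion. ∎

In particular, \(d(M)\) is the value of the game in which I pays II the dimension of the set of limit points.

**Lemma 1.** *If \(K\) is stable, \(y\in K\), and \(q\) is given, there is a continuous path \(\gamma:[0,\infty)\to K\) with \(\gamma(0)=y\) and*

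\[
\gamma(t+h)\in e^{-h}\gamma(t)+(1-e^{-h})T(q)\qquad(t,h\ge0).\tag{1}
\]

*Consequently every component of \(K\) is stable.*

**Proof.** Apply stability repeatedly with \(\lambda=1-e^{-1/k}\). Since \(T(q)\) is convex, the resulting points satisfy (1) when \(t,h\) are multiples of \(1/k\). Their polygonal interpolations are uniformly Lipschitz, and a subsequence converges as \(k\to\infty\) to the required path. ∎

The alternative will be decided by the closed set

\[
F=\{x:\ 0\text{ lies in the convex hull of }U(x)\}.
\]

**Lemma 2.** *A B-set which has a point outside \(F\) contains a disc.*

**Proof.** Let \(y\in S\setminus F\). There are \(c,\delta>0\) and an open arc of unit vectors \(e\) such that \((u,e)\ge c\) for every normal \(u\) at a point within \(2\delta\) of \(y\). We show that each segment \([y,y+\delta e]\) lies in \(S\).

Otherwise the distance to \(S\) has a positive maximum \(\rho\) on the segment, at some \(x\ne y\). For small \(h>0\), write a point of \(S\) nearest to \(x-he\) as \(x-he+\rho_hu_h\), where \(u_h\) is a normal. Then \(\rho_h\le\rho\) and \(\rho_h\to\rho\), while

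\[
\rho^2\le|\rho_hu_h-he|^2\le\rho_h^2-2ch\rho_h+h^2.
\]

This is impossible for small \(h\). ∎

**3. Points and lines.** Put

\[
\omega=\min_{|u|=1}\,[-v(u)-v(-u)].
\]

**Theorem 2.** *If a point is approachable, then \(d(M)=0\), and otherwise \(d(M)\ge1\). If \(\omega\le0\), a line is approachable. If \(\omega>0\), then \(d(M)\ge1+c(\omega/D)^2\), where \(c>0\) is an absolute constant.*

**Proof.** By Theorem 1 and Lemma 1, every closed approachable set contains a connected stable set \(K\). Either \(K\) is an approachable point or \(\dim K\ge1\). If \(v(u)+v(-u)\ge0\) for a unit vector \(u\), the line \((u,x)=v(u)\) is a B-set.

Let \(\omega>0\). For each unit vector \(u\) there are \(q,q'\) such that \((u,t'-t)\ge\omega\) for all \(t\in T(q)\), \(t'\in T(q')\). Apply stability to both, with \(\lambda=r/D\). It follows that for \(y\in K\) and \(r\le D\), the part of \(K\) within distance \(r\) of \(y\) lies in no strip of width less than \(\beta r\), where \(\beta=\omega/D\). Bishop and Jones [2] proved that a compact connected plane set with this property has dimension at least \(1+c\beta^2\). ∎

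**4. The alternative.**

**Theorem 3.** *Let \(M\) be a finite matrix with payoffs in the plane. If \(F\) is approachable, then so is a compact set of dimension at most \(\sigma\). If \(F\) is not approachable, then II has a strategy such that, against every strategy of I, the set of limit points of \(\bar x_n\) contains a disc with probability 1.*

**Proof.** If \(F\) is not approachable, it contains no stable set, and the conclusion follows from Theorem 1 and Lemma 2.

Suppose then that \(F\) contains a stable set \(K\). It suffices to find a B-set of dimension at most \(\sigma\), since this has a stable subset. By Theorem 2 we may assume \(\omega>0\), so that no \(U(x)\) contains two opposite vectors. We shall fill in most of the holes of \(K\) and then cut new ones.

Call three vectors a *spanning triple* if \(0\) is interior to their convex hull. Let \(G\) be the set of \(x\) for which some spanning triple of unit vectors satisfies

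\[
(u_k,x)<v(u_k),\qquad k=1,2,3.\tag{2}
\]

Then \(G\) is open and \(G\subset F\). Let \(W\) be the union of those components of the complement of \(K\) which are not contained in \(G\). We have \(\partial W\subset K\), and the complement of \(W\) lies in \(K\cup G\subset F\). We need two facts, proved below.

**Lemma 3.** \(\dim(F\setminus G)\le1\).

**Lemma 4.** \(\dim(G\cap\partial W)\le1\).

Apart from countably many lines, the open set \(G\setminus\overline W\) is a disjoint union of open dyadic squares, on each of which (2) holds with a fixed triple. Consider one square. Tile the plane by the usual grid of translates of a triangle with outward normals \(u_1,u_2,u_3\) and of its negative, and refine the grid by repeated halving. The maximal open tiles contained in the square are disjoint, and cover it apart from countably many lines.

Delete each of these tiles whose outward normals are the \(u_k\). From each of the others delete the open middle quarter, whose outward normals are the \(u_k\), and repeat indefinitely in the three corners. What remains of such a tile lies in an affine image of the Sierpiński gasket, which has dimension \(\sigma\).

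Let \(S\) be the complement of the union of \(W\) and all the deleted triangles. It is closed. It is nonempty, since it contains the boundary of every deleted triangle, and contains \(K\) if there is none. By Lemmas 3 and 4, \(\dim S\le\sigma\).

The deleted triangles and \(W\) are disjoint open sets, so the disc defining a normal \(u\) to \(S\) at \(y\) lies in just one of them. If it lies in \(W\), then \(u\) is a normal to \(K\) at \(y\). If it lies in a triangle, then \(u\) is one of the corresponding \(u_k\). In both cases \(u\in U(y)\). Thus \(S\) is a B-set, and it remains only to prove the lemmas.

**Proof of Lemma 3.** The function \(v\) is semialgebraic by the Tarski–Seidenberg theorem, and a semialgebraic function of one variable is smooth outside a finite set [4]. Hence \(v\) is smooth outside finitely many rays.

Let \(x\in F\setminus G\). Since \(U(x)\) has no opposite vectors, it contains a spanning triple. Some member \(u\) of this triple is not a limit of vectors \(u'\) with \((u',x)<v(u')\), for otherwise \(x\in G\). Thus \(v(\cdot)-(\cdot,x)\) has a local maximum, equal to zero, at \(u\). If \(u\) is on an exceptional ray, \(x\) is on one of finitely many lines \((u,x)=v(u)\). Otherwise \(x=\nabla v(u)\), so \(x\) is on one of finitely many smooth images of open arcs.

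**Proof of Lemma 4.** Fix \(x_0\in G\cap K\). We show that near \(x_0\) the set \(\partial W\) is covered by finitely many Lipschitz graphs.

The sets \(U(x_0)\) and \(-U(x_0)\) are closed and disjoint, so they do not cover the circle. Choose a unit vector \(w\) outside both, and use Cartesian coordinates \((\xi,\eta)\) centered at \(x_0\), with \(\xi=(w,x-x_0)\). There are \(c>0\) and \(q_-,q_+\) with

\[
T(q_-)\subset\{\xi\le-2c\},\qquad T(q_+)\subset\{\xi\ge2c\}.
\]

Put \(\Lambda=D/c\). By (1), applied to \(q_-\) and \(q_+\), every point of \(K\) with \(|\xi|\le c\) lies on the graph of a \(\Lambda\)-Lipschitz function on \([-c,c]\), the whole graph being contained in \(K\). Choose \(a\in(0,c]\) so that \(G\) contains the disc of radius \((2+4\Lambda)a\) about \(x_0\).

Call the components of \(\{|\xi|<a\}\setminus K\) *cells*. Given a point \(z\) of a cell, let \(\varphi\) be the supremum of the functions just described whose graphs pass below \(z\), and \(\psi\) the infimum of those whose graphs pass above. Each of \(\varphi,\psi\) is either identically infinite or a \(\Lambda\)-Lipschitz function with graph in \(K\). No point of \(K\) lies strictly between them, since a graph through that point would pass above or below \(z\). Thus the cell is

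\[
\{\xi\in J,\ \varphi(\xi)<\eta<\psi(\xi)\},
\]

where \(J\) is a maximal subinterval of \((-a,a)\) on which \(\varphi<\psi\). At most two cells are unbounded.

Each cell lies in \(W\) or misses it. It is therefore enough to show that only finitely many bounded cells in \(W\) meet the disc of radius \(a/2\) about \(x_0\). For such a cell, \(J\) has \(a\) or \(-a\) as an endpoint. Otherwise \(\varphi=\psi\) at both ends of \(J\), and the cell is a whole component of the complement of \(K\), contained in \(G\) by the choice of \(a\).

Suppose there are infinitely many such cells. Then for \(b=a/8\) and one of \(\mu=\pm3a/4\), infinitely many have \(J\supset[\mu-b,\mu+b]\). Their sections at \(\xi=\mu\) are disjoint and lie in a bounded set. So for any \(\theta\in(0,1/(4b))\), one of them has \(\psi(\mu)-\varphi(\mu)<\theta b^2\). Minimize

\[
\Psi(y,y')=|y-y'|+\theta(\xi-\mu)^2+\theta(\xi'-\mu)^2
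\]

over points \(y\) of the graph of \(\varphi\) and \(y'\) of the graph of \(\psi\) with abscissas \(\xi,\xi'\in[\mu-b,\mu+b]\). The minimum is less than \(\theta b^2\). Hence at a minimizing pair \(0<|y-y'|<\theta b^2\), and both abscissas are interior. With \(e=(y-y')/|y-y'|\), the gradients of \(\Psi\) in \(y\) and \(y'\) are

\[
e+2\theta(\xi-\mu)w,\qquad -e+2\theta(\xi'-\mu)w.
\]

Let \(u,u'\) be their directions.

We claim that \(u\) is a normal to \(K\) at \(y\). For small \(\rho\), the open disc with center \(y-\rho u\) and radius \(\rho\) lies where \(\Psi(\cdot,y')<\Psi(y,y')\), and so misses the graph of \(\varphi\). The same holds for the segment \((y,y']\), along which \(\Psi(\cdot,y')\) strictly decreases. The disc meets this segment, so both lie above the graph. For small \(\rho\) the disc also lies below the graph of \(\psi\), hence in the cell. This proves the claim. Likewise \(u'\) is a normal to \(K\) at \(y'\).

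Since \(K\) is a B-set and \(|u+u'|=O(\theta)\),

\[
(u,y)+(u',y')\le v(u)+v(u')\le-\omega+O(\theta).
\]

The left side is \(O(\theta)\), a contradiction for small \(\theta\). This proves Lemma 4 and Theorem 3. ∎

**5. Sets with nearly three normal directions.** Let \(e_1=(0,1)\), \(e_2=(\sqrt3/2,-1/2)\), \(e_3=(-\sqrt3/2,-1/2)\). The lower bound in our example rests on the following extension of Eggleston's theorem.

**Theorem 4.** *For every \(\epsilon>0\) there is a \(\kappa>0\) with the following property. If \(K\) is a closed plane set, \(y\in K\), and every normal to \(K\) at points of some neighborhood of \(y\) makes an angle less than \(\kappa\) with one of \(e_1,e_2,e_3\), then \(\dim K\ge\sigma-\epsilon\).*

We first treat sets whose normals are exactly among the \(e_k\). In this section \(x_k\) denotes \((e_k,x)\), so that \(x_1+x_2+x_3=0\), and \(c,C\) denote positive absolute constants. A *standard triangle* is a set

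\[
H(a)=\{x:\ x_k<a_k,\ k=1,2,3\}
\]

whose *size* \(a_1+a_2+a_3\) is positive. It has a horizontal top and points downward. An *upright triangle* is a set \(\{x:x_k\ge b_k,\ k=1,2,3\}\) whose size \(-b_1-b_2-b_3\) is positive.

**Lemma 5.** *If all normals to a closed set \(E\) are among the \(e_k\), the components of \(H(2,2,2)\setminus E\) are standard triangles.*

**Proof.** Let \(H(a),H(a')\) meet each other and miss \(E\). Put \(m_k=\min(a_k,a'_k)\) and \(n_k=\max(a_k,a'_k)\), so that \(\sum m_k>0\). We show that \(H(n)\) misses \(E\).

If \(y\in E\cap H(n)\), then \(y_k<m_k\) for some \(k\), say \(k=3\). Choose \(b\) with \(y_3\le b<m_3\) and \(m_1+m_2+b>0\). Let \(x\) maximize \((n_1-x_1)(n_2-x_2)\) on the compact set

\[
E\cap\{x_1\le n_1,\ x_2\le n_2,\ x_3\le b\}.
\]

Both factors are positive at \(x\). If \(x_3=b\), then \(x_1<m_1\) or \(x_2<m_2\), which puts \(x\) in \(H(a)\cup H(a')\). So \(x_3<b\), and \(x\) is a local maximum on \(E\). The direction of \((n_2-x_2)e_1+(n_1-x_1)e_2\) is then a normal, contrary to hypothesis.

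By chaining small triangles, it follows that any finite subset of a component lies in a standard triangle within that component. The component is therefore \(H(a)\), where \(a_k\) is the supremum of \(x_k\) on it. ∎

Put \(p=\sigma-1\), so that \(0<p<1\), and measure horizontal lengths by the coordinate \(x_2\). For a bounded polygonal set \(A\), define

\[
\Phi(A)=\sigma\int\sum g^{\,p}\,dx_1,
\]

where the sum is over the lengths \(g\) of the components of the horizontal section of \(A\) at height \(x_1\). A triangle of either kind with size \(\tau\) has \(\Phi=\tau^\sigma\).

**Lemma 6.** *If \(\Delta\) is an upright triangle of size \(\ell\), and \(H_1,\dots,H_n\) are disjoint standard triangles of sizes \(\tau_i\), then*

\[
\Phi\Big(\Delta\setminus\bigcup H_i\Big)\ge\ell^\sigma-{\sum}'\tau_i^\sigma,
\]

*where \(\sum'\) is over the triangles which meet \(\Delta\) without lying in it.*

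**Proof.** First remove the triangles lying in \(\Delta\), in decreasing order of the heights of their tops. Consider the removal of one triangle \(H\), of size \(\tau\). At depth \(t\in(0,\tau)\) below its top, an interval of length \(\tau-t\) is cut from one component of the section, leaving pieces of lengths \(\alpha,\beta\).

Each piece ends at a side of \(\Delta\) or at a triangle removed earlier. Such a triangle extends at least as high as \(H\). In either case the horizontal distance from \(H\) to this obstacle is nonnegative at depth zero and increases with depth at unit rate. Hence \(\alpha,\beta\ge t\). The quantity \(\alpha^p+\beta^p-(\alpha+\beta+\tau-t)^p\) increases with \(\alpha\) and \(\beta\), so the change in \(\Phi\) is at least

\[
\sigma\int_0^\tau\big[2t^p-(\tau+t)^p\big]\,dt=(3-2^\sigma)\tau^\sigma=0.
\]

Now remove the other triangles. By subadditivity of \(g^p\), each lowers \(\Phi\) by at most \(\tau_i^\sigma\). ∎

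**Lemma 7.** *Let \(E\) be closed, let \(0\in E\), and let all normals to \(E\) be among the \(e_k\). For \(0<r<1/4\), the open unit disc contains at least \(cr^{-\sigma}\) points of \(E\) at mutual distances greater than \(r\).*

**Proof.** Call the triangles of Lemma 5 *holes*. Let \(\Delta\) be an upright triangle of size \(\ell\), and let \(A\) be its part within height \(h\le\ell\) of its base. Cutting off a hole at the top level of \(A\) leaves a standard triangle or nothing. Apply Lemma 6 to the cut holes. If \(A'\) is obtained from \(A\) by removing finitely many holes, we get

\[
\Phi(A')\ge\ell^\sigma-(\ell-h)^\sigma-{\sum}'\tau^\sigma\ge\ell^ph-{\sum}'\tau^\sigma,\tag{3}
\]

where the sum is over the cut holes which cross the boundary of \(\Delta\).

Disjoint standard triangles of size at most \(\delta\) which meet a segment of length \(l\ge\delta\) satisfy

\[
\sum\tau^\sigma\le Cl\delta^p.\tag{4}
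\]

Indeed, by comparison of areas, at most \(C2^jl/\delta\) of them have size between \(2^{-j-1}\delta\) and \(2^{-j}\delta\).

We now choose \(A\) within distance \(3/4\) of \(0\) so that the right side of (3) is at least an absolute constant \(c\). Let \(\delta<1/20\) be a small absolute constant. If every hole meeting the disc \(|x|<1/2\) has size at most \(\delta\), take \(\Delta\) centered at \(0\), with \(h=\ell=1/4\). By (4) this works when \(\delta\) is small enough. Fix such a \(\delta\).

Otherwise, since \(0\in E\), a side of some hole of size greater than \(\delta\) meets that disc. After a rotation through a multiple of \(120^\circ\), it is the top side. Take \(\Delta=\{x_k\ge b_k\}\) of size \(\delta\), with its base on this side and meeting the disc. The base lies in \(E\). A hole \(H(a)\) meeting \(\Delta\) has \(a_k>b_k\) for all \(k\). Its section \(-b_1-a_3<x_2<a_2\) at height \(b_1\) would therefore meet the base if it were nonempty. So the hole lies above the base line, and after cutting it has size at most \(h\). By (4), applied to the two slanting sides of \(A\), the right side of (3) is at least \(\delta^ph-Ch^\sigma\). This is a positive absolute constant for a suitable fixed \(h\).

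Finally, let \(A'\) be \(A\) with all holes of size at least \(r\) removed. Every point of \(A'\) is within \(r\) of a point of \(E\) in the open unit disc. Take a maximal set of such points of \(E\) at mutual distances greater than \(r\), say \(n\) in number. The discs of radius \(2r\) about them cover \(A'\). By comparison of areas, each disc meets at most \(C\) holes of size at least \(r\), so each horizontal section of its intersection with \(A'\) has a bounded number of components. Subadditivity gives \(c\le\Phi(A')\le Cnr^\sigma\). ∎

**Proof of Theorem 4.** With \(c\) as in Lemma 7, fix \(r\) so small that \(n=\lceil cr^{-\sigma}\rceil\) satisfies \(\log n/\log(5/r)\ge\sigma-\epsilon\).

For some \(\kappa>0\), the conclusion of Lemma 7, for this \(r\), holds for every closed \(E\ni0\) whose normals in the disc \(|x|<1/\kappa\) are within angle \(\kappa\) of the \(e_k\). If not, take counterexamples \(E_j\) with \(\kappa\to0\), and pass to a subsequence whose distance functions converge locally uniformly to that of a closed set \(E\ni0\). If \(u\) is a normal to \(E\) at \(z\), then for small \(\rho\) the point \(z\) is the unique point of \(E\) nearest to \(z-\rho u\). The nearest points of \(E_j\) converge to \(z\), and the associated normals converge to \(u\). Thus \(u\) is one of the \(e_k\), and Lemma 7 gives \(n\) points of \(E\). Nearby points of \(E_j\) yield a contradiction.

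Apply this to magnifications of \(K\). For all \(z\in K\) near \(y\) and all \(\rho\) below a fixed bound, there are \(n\) points of \(K\) within \(\rho\) of \(z\) at mutual distances greater than \(r\rho\). The closed discs of radius \(2r\rho/5\) about them lie in the disc of radius \(2\rho\) about \(z\), and are separated by at least \(r\rho/5\). Iterating from \(y\), we obtain a Cantor subset of \(K\) with \(n\) branches and ratio \(r/5\) at each step. The uniform mass distribution on it shows that its dimension is at least \(\log n/\log(5/r)\). ∎

**6. An example.** We now show that the constant in Theorem 3 cannot be lowered.

**Theorem 5.** *For every \(\epsilon>0\) there is a finite matrix \(M\) of points of the plane, with nine rows, such that \(\sigma-\epsilon\le d(M)\le\sigma\).*

**Proof.** Take \(\kappa\) from Theorem 4, and fix \(0<\delta<\min(1/11,\kappa/9)\). Write points as \(x=(\xi,\eta)\), and let

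\[
R_0=\{\eta\ge0,\ 3|\xi|+\eta\le6\}.
\]

Let \((w_i,h_i)\), \(1\le i\le8\), be the pairs in the following table.

| \(w_i\) | \((\pm2,1)\) | \((\pm4,1)\) | \((\pm1,-1)\) | \((\pm1,-\delta)\) |
|---|---|---|---|---|
| \(h_i\) | \(5\) | \(7\) | \(-\delta\) | \(\delta\) |

Let \(R_i\) be the part of the square \([-L,L]^2\) where \((w_i,x)\ge h_i\); the number \(L\ge6\) will be chosen large. The rows of \(M\) are \(0,\dots,8\). A column is a choice of one vertex from each of the nine polygons, and its entry in row \(i\) is the vertex chosen from \(R_i\). Then

\[
v(u)=\max_i\ \min_{t\in R_i}(u,t).\tag{5}
\]

Any convex set meeting all the \(R_i\) contains some \(T(q)\), since II can choose the nine vertices independently with prescribed means. The game is symmetric under \(\xi\mapsto-\xi\). Call \(w_i\) *active* at \(x\) if \((w_i,x)\le h_i\). By (5), the direction of an active vector belongs to \(U(x)\).

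*The upper bound.* Let \(x\in R_0\) with \(\xi\ge0\). Since \((2\xi+\eta)+(4\xi+\eta)\le12\), one of \((2,1),(4,1)\) is active. So is \((-1,-\delta)\). If \(\xi+\eta\ge\delta\), then \((-1,-1)\) is active, and otherwise \((1,-\delta)\) is. In every case we have a spanning triple, because \(\delta<1/4\). Hence \(R_0\subset F\). Row 0 approaches \(R_0\), so Theorem 3 gives \(d(M)\le\sigma\).

*A triangle which I cannot avoid.* We show that every stable set \(K\) meets

\[
V=\{-5\le\eta\le-|\xi|\}.
\]

The triangle \(T\) with vertices \((0,0),(-5,0),(5,-5)\) meets every \(R_i\), and so does its mirror image \(T'\). Both lie in the rectangle \(Z=[-5,5]\times[-5,0]\), and \(K\) meets both.

Suppose \(K\) misses \(V\). Since \(T'\cap\{\xi\le0\}\subset V\), the compact set \(K^+=K\cap Z\cap\{\xi\ge0\}\) is nonempty. On it \(\xi+\eta>0\), and hence \(\xi>0\). Let \(z\) minimize \(\xi+\eta\) on \(K^+\). For small \(\lambda>0\), a point of \(K\) in \((1-\lambda)z+\lambda T\) belongs to \(K^+\). It has a smaller value of \(\xi+\eta\), since \(\xi+\eta\le0\) on \(T\). This is a contradiction.

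*The normals near \(V\).* Let \(U_\infty(x)\) consist of the directions of the vectors active at \(x\), together with the unit vectors \(u\) such that

\[
(u,t-x)\ge0\quad\text{for all }t\in R_0.\tag{6}
\]

By (5), if \(L\to\infty\), \(x'\to x\) and \(u'\to u\) along a sequence for which \(u'\in U(x')\), then \(u\in U_\infty(x)\).

The linear map \((\xi,\eta)\mapsto(\xi/\sqrt3,\delta\eta)\) preserves dimension. The normals to the image of a closed set are the directions \((\sqrt3u_1,u_2/\delta)\), where \(u=(u_1,u_2)\) runs over the normals to the set. Let \(O\) be the open set of unit vectors \(u\) for which this direction makes an angle less than \(\kappa\) with some \(e_k\). Then \(O\) contains the directions of \((\pm1,-\delta)\), and all \(u\) with \(|u_1|\le5u_2\).

We claim that for each \(x\in V\), the set \(U_\infty(x)\) lies either in \(O\) or in an open half circle. We may suppose \(\xi\ge0\). Neither of \((\pm1,-1)\) is active on \(V\).

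If \(\xi\le1\), then (6) with \(t=(\xi,1)\) and \(t=(\xi\pm1,0)\) gives \(|u_1|\le5u_2\). Thus \(U_\infty(x)\subset O\).

If \(\xi>1\), then \((1,-\delta)\) is not active. Put

\[
e=(-2,9)\ \text{ if }4\xi+\eta\le7,\qquad e=(0,\tfrac{11}2)-x\ \text{ otherwise}.
\]

The ray from \(x\) in direction \(e\) enters the interior of \(R_0\). This is clear in the second case. In the first, the ray crosses \(\eta=0\) at the abscissa \(\xi+2\eta/9\), which lies between \(-1/9\) and \(17/9\). Thus \((u,e)>0\) for all unit vectors satisfying (6).

The same inequality holds for every active vector. In the first case it holds for all of \((\pm2,1),(\pm4,1),(-1,-\delta)\). In the second case it holds for \((-2,1)\) and \((-4,1)\), and for \((-1,-\delta)\) because \(\delta<1/11\). The vector \((4,1)\) is then inactive, and if \((2,1)\) is active, its product with \(e\) is \(11/2-2\xi-\eta\ge1/2\). This proves the claim.

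It follows that, for large \(L\), every \(y\in V\cap F\) has a neighborhood on which \(U(\cdot)\subset O\). Otherwise, letting \(L\to\infty\) and using the compactness of \(V\), we would find \(x\in V\) such that \(U_\infty(x)\) has \(0\) in its convex hull and is not contained in \(O\). Fix such an \(L\).

*The lower bound.* Every closed approachable set contains a stable set \(K\), and \(K\) has a point \(y\in V\). If \(y\notin F\), then \(\dim K=2\) by Lemma 2. If \(y\in F\), all normals to \(K\) near \(y\) lie in \(O\). Theorem 4, applied to the linear image of \(K\), then gives \(\dim K\ge\sigma-\epsilon\). ∎

Fractional values occur in every higher dimension as well. Theorem 1 holds in \(N\)-space with the same proof. Append to the payoffs of a plane matrix \(M\) a vertex of the cube \([0,1]^{N-2}\), chosen freely by II. The product of a stable set for \(M\) with the cube is stable in the new game. Conversely, the section of a stable set of the new game over any point of the cube is stable for \(M\). By the slicing inequality for Hausdorff measures [9, Theorem 7.7], the new game has \(d=N-2+d(M)\).

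Theorem 3, however, is proved only in the plane. We do not know whether for \(N>2\) the values of \(d\) omit an interval just below \(N\), nor whether for \(N=2\) they fill the interval from \(1\) to \(\sigma\).
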